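# Deep GCNII Is Invertible: A Sharp Threshold for Identity Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

GCNII feeds its input into every layer with weight $\alpha$ and keeps its weight matrices near the identity. The input is therefore expected to survive any depth, although its many copies could also cancel. We ask whether the input can be recovered from the final aggregated representation. For a deep ReLU network of width $w\ge4$, we prove that the largest distance from the identity that guarantees recovery on every graph is

$$\Theta\left(\frac{\alpha}{\sqrt{\min\{w,\log(1/\alpha)\}}}\right).$$

Within a distance of order $\alpha/\sqrt{\log(1/\alpha)}$, the network is a bi-Lipschitz bijection and retains a fixed fraction of the Dirichlet energy of every input. The constants do not depend on the depth, the width or the graph. Conversely, weights at distance $o(\alpha)$ from the identity can over-smooth an input completely.

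## 1. Introduction

Deep graph convolutional networks tend to *over-smooth*: their representations approach a subspace in which nodes differ only through their degrees (Oono & Suzuki, 2020; Cai & Wang, 2020). GCNII (Chen et al., 2020) counters this with an *initial residual*, which adds a multiple $\alpha$ of the input at each layer, and an *identity mapping*, which keeps the weights near the identity. Its ablation study indicates that both are needed.

The theory of this model is much less complete. Chen et al. argue that suitable weights reproduce a prescribed linear filter, and they leave the ReLU to future work. Scholkemper et al. (2025) show that initial residuals prevent collapse with high probability in linearized networks with Gaussian weights. Neither result says what every ReLU network with near-identity weights does to every input.

We ask: **is deep GCNII lossless, and how much identity mapping does that take?** The skip connection alone does not settle this. Even with identity weights, the skip has gain $\alpha$, while the rest of the network has gain $1-\alpha$. Comparison with a linear model does not settle it either, because arbitrarily small weight perturbations can switch ReLUs off and change the Jacobian by a constant amount.

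We make two contributions. First, we prove that deep GCNII is bi-Lipschitz, and deduce deterministic lower bounds for two standard measures of smoothness. The results apply to the original weight schedule with arbitrary bounded weights. The proof treats the activation pattern as a stopping rule for a random walk.

Second, we determine the tolerance for the weights up to an absolute constant, jointly in $\alpha$ and the width. One might expect order $\alpha$, which suffices for stability and for linear networks. The correct order is smaller by the factor $\sqrt{\min\{w,\log(1/\alpha)\}}$.

## 2. Preliminaries

**Notations.** Graphs are simple, undirected and connected, with $n\ge1$ nodes. Let $\tilde A$ and $\tilde D$ be the adjacency and degree matrices after adding self-loops. Put $P=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ and $s=\tilde D^{1/2}\mathbf 1$. Then $P$ is symmetric and nonnegative, $Ps=s$, and $\|P\|_2=1$. Throughout, $0<\alpha\le1/2$ and

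$$\gamma=1-\alpha,\qquad Q=\gamma P,\qquad \Gamma=(I-Q)^{-1},\qquad \Pi=\alpha\Gamma,\qquad m=\lceil\log_2(1/\alpha)\rceil .$$

Thus $\Pi$ is the Personalized PageRank matrix of Klicpera et al. (2019). We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Inequalities between matrices are entrywise. The constant $C$ and all implied constants are absolute.

**GCNII.** Let $X=H^{(0)}\in\mathbb R^{n\times w}$ be the initial representation and let $\sigma$ be the ReLU. A network of depth $K$ computes

$$Z^{(\ell)}=QH^{(\ell)}+\alpha X,\qquad H^{(\ell)}=\sigma\big(Z^{(\ell-1)}M_\ell\big),\qquad M_\ell=(1-\beta_\ell)I+\beta_\ell W^{(\ell)} .$$

Any matrix $M_\ell$ has this form when $\beta_\ell>0$. We study the map $F(X)=Z^{(K)}$. We read the output before a further ReLU, since a terminal ReLU with identity weights would send every negative input to zero.

Set $\Lambda_0=1$ and $\Lambda_\ell=\alpha+\gamma\|M_\ell\|_2\Lambda_{\ell-1}$. By induction, $Z^{(\ell)}$ is $\Lambda_\ell$-Lipschitz in $X$, and $\gamma H^{(\ell)}$ is $(\Lambda_\ell-\alpha)$-Lipschitz. We call $\Lambda=\max_{\ell\le K}\Lambda_\ell$ the *gain*.

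**Identity mapping.** A layer is *$\delta$-close* if $M_\ell=c(I+E)$ with $0<c\le1$ and $\|E\|_2\le\delta$. For $0<\beta_\ell<1$, this holds with $\delta=\beta_\ell\|W^{(\ell)}\|_2/(1-\beta_\ell)$. If all layers are $\alpha/2$-close, then $\Lambda\le2$.

**Over-smoothing.** The over-smoothed representations form the subspace $\mathcal M=\{sa:a\in\mathbb R^{1\times w}\}$. We use both $\operatorname{dist}(X,\mathcal M)$ (Oono & Suzuki, 2020) and the Dirichlet energy (Cai & Wang, 2020),

$$|X|_{\mathcal E}^2=\langle X,(I-P)X\rangle=\sum_{\text{edges }uv}\big\|X_u/s_u-X_v/s_v\big\|^2 .$$

## 3. Invertibility of GCNII

Only the last layers need to be close to the identity.

**Theorem 1.** *Let $T=\lceil\frac2\alpha\ln(8\Lambda/\alpha^2)\rceil$. Suppose that $K\ge T$ and that the last $T$ layers are $\delta$-close, where $\delta=\alpha/(35\sqrt m)$. Then, on every graph, $F$ is a bijection of $\mathbb R^{n\times w}$, and all $X,X'$ satisfy*

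$$\frac{\alpha^2}{8}\|X-X'\|\le\frac\alpha4\|\Pi(X-X')\|\le\|F(X)-F(X')\|\le\Lambda\|X-X'\| .\tag{1}$$

All proofs are in Appendix A. The proof of Theorem 1 also allows biases and any nondecreasing 1-Lipschitz activation.

**Why the copies cannot cancel.** Suppose first that the weights are exactly the identity. Trace an output entry backwards through the layers along a random walk, and stop at the first inactive ReLU. The Jacobian records the discounted visits of this stopped walk. If we restart the procedure wherever the walk stops, the successive pieces form an ordinary random walk. Hence, for every activation pattern, the Jacobian multiplied by a suitable nonnegative matrix equals the invertible matrix $\Pi$.

**Invertibility and over-smoothing.** The network maps $\mathcal M$ onto itself, so injectivity prevents any other input from being mapped there. This has a quantitative form that needs no spectral gap.

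**Corollary 1.** *Under the hypotheses of Theorem 1, every input satisfies*

$$\operatorname{dist}(F(X),\mathcal M)\ge\frac{\alpha^2}{8}\operatorname{dist}(X,\mathcal M),\qquad |F(X)|_{\mathcal E}\ge\frac{\alpha^4}{68\Lambda^2}\,|X|_{\mathcal E}.$$

Since $\|F(X)\|\le\Lambda\|X\|$, the normalized versions of both measures are bounded below as well.

**The original schedule.** Chen et al. (2020) take $\beta_\ell=\ln(1+\lambda/\ell)$. The first layers may then be far from the identity, but sufficient depth enforces our hypotheses.

**Corollary 2.** *With this schedule, suppose that $\|W^{(\ell)}\|_2\le\omega$ for all $\ell$, and put $\xi=\lambda(1+\omega)$. Then $\Lambda\le\alpha^{-1-\xi}$. Theorem 1 and Corollary 1 apply at every depth $K\ge C(1+\xi)m/\alpha$.*

## 4. Threshold Analysis

### 4.1. The threshold for invertibility

Let $\delta^*(\alpha,w,K)$ be the supremum of all $\delta$ such that every GCNII of width $w$ and depth $K$ with $\delta$-close layers is injective on every graph.

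**Theorem 2.** *For all $w\ge4$ and $K\ge Cm/\alpha$,*

$$\frac{\alpha}{35\sqrt{\min\{w,m\}}}\le\delta^*(\alpha,w,K)\le\frac{C\alpha}{\sqrt{\min\{w,m\}}}.$$

*The upper bound is witnessed by two entrywise positive inputs on a graph with $O(1/\alpha)$ nodes.*

Intuitively, the network remembers about $1/\alpha$ layers, and these contain $m$ dyadic time scales. The ReLUs can give each channel its own scale. The weights can then cancel the channels one at a time, while drawing on the Euclidean norm of all of them together.

The next statement shows that the factor $\alpha^2$ in (1) is optimal, and that the logarithm is caused by the nonlinearity.

**Proposition 1.**

*(a) For every $\delta>0$ and $K\ge2$, there are a graph, a GCNII of width two and depth $K$ with $\delta$-close layers, and inputs $X\ne X'$ with $\|F(X)-F(X')\|\le2\alpha^2\|X-X'\|$.*

*(b) If $\sigma$ is replaced by the identity, Theorem 1 holds with $\delta=\alpha/5$.*

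### 4.2. Complete over-smoothing near the identity

With slightly larger perturbations, everything that distinguishes the nodes of an input can be lost.

**Theorem 3.** *Let $\alpha\le1/16$ and $K\ge2/\alpha$. Take any graph on which $P$ has an eigenvalue in $[1-\alpha,1)$. There are a GCNII of depth $K$ and width at most $m$, with*

$$\|M_\ell-I\|_2\le C\alpha\sqrt{\frac{\log m}{m}}\quad\text{for all }\ell,$$

*and an entrywise positive input $X\notin\mathcal M$ such that $F(X)\in\mathcal M$.*

For small $\alpha$, these weights satisfy $\gamma\|M_\ell\|_2<1$. Thus an initial residual does not exclude over-smoothing, even when all layers are stable and near the identity.

## 5. Other Related Work

The closest results are those of Scholkemper et al. (2025), discussed above, and the Dirichlet energy analysis of adaptive initial residuals in arXiv:2511.06598. The latter assumes that the activation retains a fixed fraction of the energy, which holds for the leaky ReLU and fails for the ReLU. Residuals between consecutive layers are analyzed by DeZoort & Hanin (2023) at random initialization, and by Chen et al. (2025) for linear networks.

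Invertible residual networks (Behrmann et al., 2019) require the skip to dominate the residual branch. With identity weights, that would mean $\alpha>1/2$ here. At the exact equilibrium of a weight-tied GCNII, the input can be read off from the fixed-point equation, but this is unavailable for untied weights.

Our tools are classical. Guo & Wei (2022) describe linearized GCNII through Horner's scheme. Multiplying a Horner sum by $1-z$ is the standard proof of the Eneström–Kakeya theorem, and identity (4) below is an operator version of that step. In probabilistic terms it is Dynkin's formula. Lemma 1 is the maximal inequality of Stein (1961) and Rota (1962).

## 6. Conclusion

Initial residual and identity mapping together make a deep ReLU graph network invertible, and we have found the order of the tolerance that this requires. For over-smoothing itself, Corollary 1 and Theorem 3 leave a gap of order $\sqrt{\log\log(1/\alpha)}$. The results are worst-case statements with unoptimized constants. We do not claim that the trained 64-layer models of Chen et al. (2020) satisfy the hypotheses.

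## A. Proofs

We identify $\mathbb R^{n\times w}$ with $\mathbb R^{nw}$, with $P$, $Q$ and $\Gamma$ acting on each column. A *gate* is a diagonal operator on this space with entries in $[0,1]$. The *age* $k$ counts layers backwards from the output.

### A.1. Proof of Theorem 1

**Lemma 1** (Stein, 1961; Rota, 1962). *For $f\ge0$, the entrywise supremum satisfies $\|\sup_{t\ge0}P^tf\|\le\sqrt8\,\|f\|$.*

*Proof.* Let $(v_t)$ be the stationary reversible chain with transition matrix $\hat P=\tilde D^{-1}\tilde A$, and let $g\ge0$. Then $(\hat P^tg)(v_t)=\mathbb E[g(v_0)\mid v_t,v_{t+1},\dots]$ is a reverse martingale. Its conditional expectation given $v_0$ is $(\hat P^{2t}g)(v_0)$. The inequalities of Doob and Jensen give $\|\sup_t\hat P^{2t}g\|_{L^2}\le2\|g\|_{L^2}$. Apply this to $g$ and $\hat Pg$, conjugate by $\tilde D^{1/2}$, and sum the squares over the columns. ∎

**Lemma 2.** *If $\mu_0,\dots,\mu_T\ge0$ and $\mu_{k+1}\le Q\mu_k$, then $\sum_k\|\mu_k\|\le7\sqrt m\,\|\sum_k\mu_k\|$.*

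*Proof.* Put $g=\sum_k\mu_k$ and $a_k=\|\mu_k\|$, so that $a_{k+1}\le\gamma a_k$. We may assume $a_0>0$. For $0\le j<m$, let

$$I_j=\{k:2^{-j-1}a_0<a_k\le2^{-j}a_0\},\qquad g_j=\sum_{k\in I_j}\mu_k .$$

If $I_j$ is nonempty, put $f_j=\sup_tP^t\mu_{\min I_j}$. Then $\mu_k\le f_j$ for $k\in I_j$, so Lemma 1 gives

$$2^{-j-1}a_0\sum_{k\in I_j}a_k\le\sum_{k\in I_j}a_k^2\le\langle g_j,f_j\rangle\le\sqrt8\,2^{-j}a_0\|g_j\| .$$

Hence $\sum_{k\in I_j}a_k\le4\sqrt2\|g_j\|$. By nonnegativity, $\sum_j\|g_j\|^2\le\|g\|^2$. By Cauchy–Schwarz, the sets $I_j$ together contribute at most $4\sqrt{2m}\,\|g\|$.

The remaining $a_k$ start at a value at most $2^{-m}a_0\le\alpha a_0$ and decay at least by the factor $\gamma$. They sum to at most $a_0\le\|g\|$. Finally, $4\sqrt{2m}+1\le7\sqrt m$. ∎

We treat two norms at once. Let $(\|\cdot\|_*,\kappa)$ be either

$$\big(\|\cdot\|,\ 7\sqrt m\big)\quad\text{or}\quad\big(\|\cdot\|_\infty,\ 1\big),\qquad\text{where }\|z\|_\infty=\max_{v,i}|z_{vi}|/s_v .$$

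In both cases $\|P\|_*\le1$, and $0\le S\le S'$ implies $\|S\|_*\le\|S'\|_*$ for the induced operator norms. Call operators $S_0,\dots,S_T$ *admissible* if

$$S_k\ge0,\qquad S_{k+1}\le S_kQ,\qquad \sum_kS_k\le\Gamma .$$

**Lemma 3.** *Admissible operators satisfy $\|\sum_kS_ke_k\|_*\le\frac\kappa\alpha\max_k\|e_k\|_*$ for all $e_0,\dots,e_T$.*

*Proof.* Normalize the maximum to $1$. For the sup norm, $|\sum_kS_ke_k|\le\Gamma s\mathbf 1^\top=s\mathbf 1^\top/\alpha$.

For the Frobenius norm, take $\|\nu\|=1$ and put $\mu_k=S_k^\top|\nu|$. By symmetry, $\mu_{k+1}\le Q\mu_k$ and $\sum_k\mu_k\le\Gamma|\nu|$. Lemma 2 gives $\langle\nu,\sum_kS_ke_k\rangle\le\sum_k\|\mu_k\|\le7\sqrt m/\alpha$. ∎

**Lemma 4.** *Let $D_1,\dots,D_T$ be gates, and suppose that*

$$z_{k-1}=x+QD_k(z_k+e_k)\tag{2}$$

*and $\|e_k\|_*\le\frac{\alpha}{5\kappa}\|z_k\|_*$ for $1\le k\le T$. If $z_T=x$, then $\|z_0\|_*\ge\frac\alpha2\|\Gamma x\|_*$.*

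*Proof.* Put $A_{i,k}=QD_{i+1}\cdots QD_k$, with $A_{i,i}=I$, and $J_i=\sum_{k=i}^TA_{i,k}$. Unrolling (2) gives

$$z_i=J_ix+\sum_{k>i}A_{i,k}e_k .\tag{3}$$

Set $D_{T+1}=0$ and $R_i=\sum_{k=i}^TA_{i,k}Q(I-D_{k+1})\ge0$. Then $R_i=J_iQ-(J_i-I)$, that is,

$$J_i(I-Q)=I-R_i,\qquad\text{or equivalently}\qquad\Gamma=J_i+R_i\Gamma .\tag{4}$$

Iterating the case $i=0$ gives $\Gamma=\sum_{j<r}R_0^jJ_0+R_0^r\Gamma$ for every $r$. Since $J_0\ge I$, the series $U=\sum_{j\ge0}R_0^j$ converges. Hence $R_0^r\to0$ and $UJ_0=\Gamma$.

The operators $B_k=UA_{0,k}$ therefore sum to $\Gamma$. They satisfy $B_{k+1}=B_kQD_{k+1}\le B_kQ$, so they are admissible. For each $i$, the operators $(R_iB_k)_k$ are admissible too, because $R_i\Gamma\le\Gamma$ by (4).

Multiplying (3) for $i=0$ by $U$ gives

$$y:=\Gamma x=B_0z_0-\sum_{k\ge1}B_ke_k .$$

Let $N=\max_k\|z_k\|_*$ and $\rho=\|z_0\|_*/\alpha$. Apply Lemma 3 to this identity and to its product with $R_i$. Since $B_0\le\Gamma$ and $R_iB_0\le\Gamma$, we get

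$$\|y\|_*\le\rho+N/5,\qquad\|R_iy\|_*\le\rho+N/5 .$$

By (3) and (4), $z_i=y-R_iy+\sum_{k>i}A_{i,k}e_k$. The last sum has norm at most $N/5$, because $\|A_{i,k}\|_*\le\gamma^{k-i}$. Thus $N\le2\rho+3N/5$. This gives $N\le5\rho$ and $\|y\|_*\le2\rho$. ∎

*Proof of Theorem 1.* Put $\Delta=X-X'$, $x=\alpha\Delta$ and $z_k=Z^{(K-k)}(X)-Z^{(K-k)}(X')$. For $1\le k\le T$, write $M_{K-k+1}=c_k(I+E_k)$. The difference quotients of $\sigma$ lie in $[0,1]$. Multiplying them by $c_k$ gives gates $D_k$ for which (2) holds with $e_k=z_kE_k$.

Keep $D_k$ and $E_k$ fixed, and let $z'_k$ solve the same recursion, with $e'_k=z'_kE_k$, from $z'_T=x$. Lemma 4 gives $\|z'_0\|\ge\frac\alpha2\|\Pi\Delta\|$.

The difference $z_k-z'_k$ solves the recursion without the source $x$. Each step multiplies its norm by at most $\gamma(1+\alpha/5)\le e^{-\alpha/2}$. Also $\|z_T-x\|\le\Lambda\|\Delta\|$. Therefore

$$\|z_0-z'_0\|\le e^{-\alpha T/2}\Lambda\|\Delta\|\le\frac{\alpha^2}8\|\Delta\|\le\frac\alpha4\|\Pi\Delta\| .$$

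The last step uses $\alpha\Delta=(I-Q)\Pi\Delta$. This proves the lower bounds in (1), and the upper bound holds by the definition of $\Lambda$.

The image of $F$ is closed by (1) and open by invariance of domain. Hence $F$ is onto. ∎

### A.2. Proofs of the corollaries

*Proof of Corollary 1.* Let $\phi:\mathbb R^w\to\mathbb R^w$ be the same network on the one-node graph, where $\Pi=1$. It is positively homogeneous. By Theorem 1, it is a bijection with a $4/\alpha$-Lipschitz inverse. Homogeneity of $\sigma$ gives $F(sa)=s\phi(a)$, so $F(\mathcal M)=\mathcal M$. The first inequality now follows from (1).

For the second, we use $|Y|_{\mathcal E}\le\sqrt2\|Y\|$ and $\|(I-P)Y\|\le\sqrt2|Y|_{\mathcal E}$. By the edge formula, applying a positively homogeneous $L$-Lipschitz map to each row multiplies $|\cdot|_{\mathcal E}$ by at most $L$.

Obtain $X'$ by applying $\phi^{-1}$ to each row of $F(X)$. Then $\rho:=|X'|_{\mathcal E}\le\frac4\alpha|F(X)|_{\mathcal E}$. Run the network on $X'$ twice, once with $P$ and once with $I$ in place of $P$. Mark the second run by hats, so that $\hat Z^{(K)}=F(X)$. We have

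$$Z^{(\ell)}-\hat Z^{(\ell)}=Q\big(H^{(\ell)}-\hat H^{(\ell)}\big)-(I-P)\gamma\hat H^{(\ell)},\qquad|\gamma\hat H^{(\ell)}|_{\mathcal E}\le\Lambda\rho .$$

So $\eta_\ell=\|Z^{(\ell)}-\hat Z^{(\ell)}\|$ satisfies $\eta_0\le\sqrt2\Lambda\rho$ and $\eta_\ell\le\gamma\|M_\ell\|_2\eta_{\ell-1}+\sqrt2\Lambda\rho$. By induction, $\eta_\ell\le\sqrt2\Lambda\Lambda_\ell\rho/\alpha$.

Since $\eta_K=\|F(X')-F(X)\|$, inequality (1) gives $\|X-X'\|\le8\sqrt2\Lambda^2\rho/\alpha^3$. Consequently,

$$|X|_{\mathcal E}\le\rho+\sqrt2\|X-X'\|\le\frac{17\Lambda^2\rho}{\alpha^3}\le\frac{68\Lambda^2}{\alpha^4}|F(X)|_{\mathcal E}.\qquad∎$$

*Proof of Corollary 2.* Since $\beta_\ell\le\lambda/\ell$, we have $\|M_\ell\|_2\le1+\xi/\ell$. This bound decreases in $\ell$. Unrolling the definition of $\Lambda_\ell$ and summing the binomial series gives

$$\Lambda\le\sum_{t\ge0}\gamma^t\prod_{i=1}^t(1+\xi/i)=\alpha^{-1-\xi}.$$

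Hence $T=O((1+\xi)m/\alpha)$. For $\ell\ge70\xi\sqrt m/\alpha$, we have $\beta_\ell\le1/2$ and $\beta_\ell\omega/(1-\beta_\ell)\le2\xi/\ell\le\alpha/(35\sqrt m)$. For $C$ large enough, this range contains the last $T$ layers. ∎

### A.3. Proof of Theorem 2

**Lower bound.** If $m\le w$, apply Theorem 1 with $\Lambda\le2$. Otherwise, note that $\|zE\|_\infty\le\sqrt w\,\|E\|_2\|z\|_\infty$. For $\delta\le\alpha/(5\sqrt w)$, the proof of Theorem 1 therefore works in the sup norm, with $\kappa=1$ and $T=K$. In this case $z_T-x=Q\Delta$ has norm at most $\|\Delta\|_\infty$. So $F$ is injective.

**Realizing prescribed gates.** A *gated system* of width $w'$ is a solution of (2) for $1\le k\le K$, with gate entries in $\{0,1\}$ and

$$z_K=x+Qx/\alpha,\qquad e_k=z_kE_k .$$

We call $e_k$ the *push* at age $k$. In the constructions below, gates equal $I$ and $E_k=0$ unless specified otherwise.

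For an entrywise positive $Y\in\mathbb R^{n\times r}$, define $Y^{(0)}=QY+\alpha Y$ and $Y^{(\ell)}=QY^{(\ell-1)}+\alpha Y$. We say that $Y$ *controls* the gates if the following holds for each age $k$ and each channel: some vector in the column space of $Y^{(K-k)}$ is positive where that channel's gate is $1$, and negative where it is $0$. In particular, $Y=s$ controls all gates that do not depend on the node.

**Lemma 5.** *Suppose that $Y$ controls a gated system, and let $\eta>0$. There are a GCNII of width $w'+r$ with $\|M_\ell-I\|_2\le\|E_{K-\ell+1}\|_2+\eta$, and an input $X_0=[\,s\mathbf 1^\top,\ \tau Y\,]$ with $\tau>0$, such that*

$$F\big(X_0+h[\,x/\alpha,\ 0\,]\big)=F(X_0)+h[\,z_0,\ 0\,]$$

*for all sufficiently small $|h|$.*

*Proof.* With $k=K-\ell+1$, take

$$M_\ell=\begin{pmatrix}I+E_k&0\\ \tau^{-1}\Psi_\ell&I\end{pmatrix}.$$

The last $r$ columns of $Z^{(\ell)}$ equal $\tau Y^{(\ell)}>0$, whatever the first $w'$ input columns are. They add the term $Y^{(\ell-1)}\Psi_\ell$ to the first $w'$ columns of the pre-activation of layer $\ell$. Those columns therefore do not depend on $\tau$.

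Choose $\Psi_1,\Psi_2,\dots$ in turn so that this term has the prescribed signs and, at $X_0$, strictly dominates the rest of the pre-activation. The prescribed gates are then the activation pattern near $X_0$, which gives the identity. Finally, take $\tau$ large. ∎

It now suffices to construct gated systems with $x\ne0$, $z_0=0$ and small $E_k$. Unused channels are given identity weights.

Let $\varepsilon\le1/4$ be a small absolute constant, fixed below. If $\alpha>\varepsilon/2$, take one channel on the one-node graph, with $x=1$, $D_2=0$ and $E_1=-1-1/\gamma$. Then $z_0=0$ and $|E_1|\le3=O(\alpha/\sqrt m)$. From now on, assume $\alpha\le\varepsilon/2$.

**The graph.** Join two cliques $V_1,V_2$ of size $\lceil1/\alpha\rceil-1$ by a perfect matching. We use signals that are constant on each clique, and write them as pairs. On such pairs,

$$P=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\qquad p=\frac1{\lceil1/\alpha\rceil}\in\Big[\frac\alpha{1+\alpha},\ \alpha\Big].$$

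Let $Y=[\mathbf 1+\mathbf 1_{V_1},\ \mathbf 1+\mathbf 1_{V_2}]$. Both eigenvalues of this $2\times2$ matrix are positive, and $Y^{(\ell)}$ is a polynomial in $P$ with positive coefficients applied to $Y$. So the columns of $Y^{(\ell)}$ span all pairs, and $Y$ controls all gates that are constant on each clique.

**One channel.** Fix a power of two $t$ with $2\le t\le\varepsilon/\alpha$. Take

$$x=P\binom10,\qquad D_t=\operatorname{diag}(0,1),\qquad D_1=\operatorname{diag}(1,0).$$

For now, prescribe the pushes directly: $e_k=-\zeta\binom10$ for $t/2\le k<t$, and $e_k=0$ otherwise.

Diagonalizing $P$ gives $\alpha\Gamma x=(\frac23,\frac13)^\top+O(\alpha)$. For $k\ge t$ we have $z_k=\Gamma x+Q^{K-k}(z_K-\Gamma x)$, where $\alpha z_K=O(1)$. Since $K\ge C/\alpha$ with $C$ large in terms of $\varepsilon$,

$$\alpha z_k=(\tfrac23,\tfrac13)^\top+O(\varepsilon)\qquad(t\le k\le\varepsilon/\alpha).\tag{5}$$

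Let $u_k$ be the first coordinate of $D_k(z_k+e_k)$. Then $u_t=0$ and $z_0=(1+\gamma u_1)P\binom10$, so we need $u_1=-1/\gamma$.

When $\zeta=0$, the entries of $z_t$ lie in $[0,1/\alpha]$ by (5). The same holds for all $k\le t$, because $1+\gamma/\alpha=1/\alpha$. Hence $u_{k-1}\le1+u_k+p/\alpha\le u_k+2$ for $2\le k\le t$, and $0\le u_1\le2(t-1)$.

As a function of $\zeta$, the value $u_1$ is affine and decreases at the rate

$$\sum_{k=t/2}^{t-1}(Q^{k-1})_{11}\ge\frac t2(1-2\alpha)^t\ge\frac t4 .$$

Since $1/\gamma\le2$, some $\zeta\in(0,8]$ gives $z_0=0$. Fix this value.

For $k\le t$, the entries of $z_k$ are now at most $9/\alpha$ in absolute value. Since $Q-I=O(\alpha)$, recursion (2) gives $z_{k-1}=D_kz_k+O(1)$. Together with (5), this yields

$$\alpha z_k=(0,\tfrac13)^\top+O(\varepsilon)\qquad(1\le k<t).\tag{6}$$

Fix $\varepsilon$ so small that (5) and (6) imply the following: at every age $1\le k\le\varepsilon/\alpha$, the state $z_k=(a,b)^\top$ satisfies $|a+b|\ge1/(4\alpha)$ and $|a-b|\ge1/(4\alpha)$.

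**All channels.** Put

$$L=\min\{\lfloor w/2\rfloor-1,\ \lfloor\log_2(\varepsilon/\alpha)\rfloor\}.$$

Then $L\ge1$ and $L=\Omega(\min\{w,m\})$. For each $t=2,4,\dots,2^L$, use the channel above and its mirror image, in which $V_1$ and $V_2$ are exchanged.

The state $z_k$ is now a $2\times2L$ matrix with columns $(a_j,b_j)^\top$ and $(b_j,a_j)^\top$. The eigenvalues of $z_kz_k^\top$ are $\sum_j(a_j+b_j)^2$ and $\sum_j(a_j-b_j)^2$. For $1\le k<2^L$, both are at least $L/(16\alpha^2)$.

The windows $[t/2,t)$ are disjoint. At each of these ages, $e_k$ therefore has a single nonzero block, equal to $-\zeta I_2$, so $\|e_k\|_2\le8$. Define

$$E_k=z_k^\top(z_kz_k^\top)^{-1}e_k .$$

Then $z_kE_k=e_k$ and $\|E_k\|_2\le32\alpha/\sqrt L$. We have built a gated system with $x\ne0$ and $z_0=0$. Lemma 5 turns it into a GCNII of width $2L+2\le w$, with $33\alpha/\sqrt L$-close layers, that maps two distinct positive inputs to the same output. ∎

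### A.4. Proof of Theorem 3

Let $Pf=\theta f$ with $f\ne0$ and $1-\alpha\le\theta<1$, so that $f\perp s$. We use gates that do not depend on the node, and states whose columns are multiples of $f$. Recursion (2) then acts on row vectors, with $Q$ replaced by $q=\gamma\theta\ge1-2\alpha$.

Let $L=\lfloor\log_2(1/(8\alpha))\rfloor\ge1$. Then $2^L>1/(16\alpha)$ and $2^{L+1}\le1/(4\alpha)$. Also $q^i\ge1/2$ for $i\le1/(4\alpha)$. Define $\rho>0$ by $(1+\rho^2)^L=1+L$, and use channels $0,\dots,L$ with sources

$$x_0=0,\qquad x_j=\rho(1+\rho^2)^{(j-1)/2}\quad(1\le j\le L).$$

They satisfy $1+\sum_{i<j}x_i^2=x_j^2/\rho^2$ for $j\ge1$, and $\sum_jx_j^2=L$.

In channel $j\ge1$, close the gate at age $2^j$, and push by $-\zeta_j$ at the ages $2^{j-1}\le k<2^j$. Its output is

$$z_0(j)=x_j\sum_{i=0}^{2^j-1}q^i-\zeta_j\sum_{k=2^{j-1}}^{2^j-1}q^k,$$

which vanishes for some $\zeta_j\in(0,4x_j]$. For $2^j\le k\le2^{L+1}$, the channel holds $z_k(j)\ge x_j\sum_{i=0}^{K-k}q^i\ge x_j/(8\alpha)$.

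In channel $0$, push by $+1$ at the ages $2^L\le k<2^{L+1}$, and close the gate at age $1$. Then $z_0(0)=0$. For $1\le k<2^L$, the channel holds $z_k(0)\ge2^{L-1}\ge1/(32\alpha)$.

Exactly one channel is pushed at each age $1\le k<2^{L+1}$. At these ages put $E_k=z_k^\top e_k/\|z_k\|^2$, so that $z_kE_k=e_k$. There are two cases.

- If $2^{j-1}\le k<2^j$ with $j\le L$, channels $0,\dots,j-1$ give $\|z_k\|\ge x_j/(32\alpha\rho)$. Hence $\|E_k\|_2\le128\alpha\rho$.
- If $2^L\le k<2^{L+1}$, channels $1,\dots,L$ give $\|z_k\|\ge\sqrt L/(8\alpha)$. Hence $\|E_k\|_2\le8\alpha/\sqrt L$.

Since $\rho^2=O(\log(1+L)/L)$ and $L=\Theta(m)$, both bounds have the required order.

Apply Lemma 5 with $Y=s$, which gives width $L+2\le m$. Here $X_0\in\mathcal M$, so $F(X_0)\in\mathcal M$ by homogeneity. For small $h\ne0$, the perturbed input is positive, lies outside $\mathcal M$, and has the same image as $X_0$. ∎

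### A.5. Proof of Proposition 1

(a) On the complete bipartite graph $K_{d,d}$, let $x$ be an eigenvector of $P$ with eigenvalue $-(d-1)/(d+1)$. Use one channel with $D_2=0$ and no pushes. Then

$$z_0=(I+Q)x=\Big(\alpha+\frac{2\gamma}{d+1}\Big)x,$$

so $\|z_0\|\le2\alpha^2\|x/\alpha\|$ once $d\ge2/\alpha$. Apply Lemma 5 with $Y=s$ and $\eta=\delta$.

(b) Without the ReLU, the gates in the proof of Theorem 1 are scalars $c_kI$. Each operator $B_k$ or $R_iB_k$ in Lemma 4 is then a power series in $P$ with nonnegative coefficients. Its spectral norm thus equals its eigenvalue on $s$. In each admissible sequence, these eigenvalues sum to at most $1/\alpha$. By the triangle inequality, Lemma 3 holds for these sequences in the Frobenius norm with $\kappa=1$. The rest of the proof is unchanged. ∎
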